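# The Exact Value of Redundancy for the $\ell_{1,\infty}$ Group Lasso in Sparse Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $\ell_{1,\infty}$ group Lasso for high dimensional sparse additive models. This estimator is used in sequential learning because it can be updated exactly after every measurement, and its slow convergence has been regarded as the price of that convenience. We determine its best possible rate when the dictionary for each component may be chosen and scaled freely, subject to being well conditioned apart from $k$ linear dependences. For Hölder smoothness $q>1/2$, the squared error per relevant feature has exact order
$$n^{-\frac{2q+1}{2q+3}}\,m_k^{-\frac{2q-1}{2q+3}},\qquad m_k=\min\Big\{n^{\frac1{2q+1}},\ 1+\frac{k}{\log(e+n^{1/(2q+1)}/k)}\Big\}.$$
When $q=2$, a rescaled basis improves the known rate $n^{-2/3}$ to $n^{-5/7}$, and no well conditioned basis does better under any scaling or tuning. To reach the minimax rate $n^{-4/5}$, order $n^{1/5}$ redundant columns per feature are necessary and sufficient. The upper bound allows sequentially chosen measurements, and the estimator keeps its recursive update.

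## 1 Introduction

Sequential learning with expensive measurements requires a model of the unknown function that can be refitted after each observation. When there are many features and few of them matter, a natural choice is the sparse additive model $F(x)=f_1(x_1)+\cdots+f_p(x_p)$, in which at most $s$ components are nonzero. Each component is expanded in a dictionary of functions, and a group penalty selects the features.

Li, Liu and Powell (2015) build a knowledge gradient policy on this model. They penalize the largest absolute B-spline coefficient in each group, because this $\ell_{1,\infty}$ penalty has an exact homotopy update and the usual $\ell_{1,2}$ penalty has no comparable one. For components of smoothness two they give an error bound of order $n^{-2/3}\log p$, whereas the minimax exponent is $4/5$. Their Remark 2 interprets the gap as a tradeoff between computation and estimation.

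The homotopy, however, does not depend on the choice of B-splines. The $\ell_\infty$ norm is sensitive to the coordinates in which a function is written, so the rate might change with the dictionary. We therefore ask how accurate this same algorithm can be made by choosing its dictionary.

An informal calculation shows what matters. To keep an irrelevant group of $D$ unit columns out of the model, the tuning parameter must be about $\lambda=D/\sqrt n$. In a relevant group, the penalty acts only on the coefficients that tie for the maximum. If $m$ of them tie, the squared bias is about $\lambda^2/m$. In a basis, one coefficient may be alone at the top. In a redundant dictionary, a function has many representations, and the one with the smallest maximum has many ties.

In this paper we prove matching upper and lower bounds for every number $k$ of redundant columns. For smoothness two they give the following rates.

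| Dictionary | Squared error per relevant feature |
|---|---|
| B-splines (upper bound of Li et al., 2015) | $n^{-2/3}\log p$ |
| Best well conditioned basis, with any scaling | $n^{-5/7}$ |
| Best with $1\le k\le n^{1/5}$ redundant columns | $n^{-5/7}\big(1+k/\log(e+n^{1/5}/k)\big)^{-3/7}$ |
| Best with $k\ge n^{1/5}$ redundant columns | $n^{-4/5}$ |

Thus a polynomial loss is unavoidable for well conditioned designs, which are the designs that the usual theory assumes. The loss disappears once enough linear dependence is put inside each group.

We proceed as follows. Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 constructs the dictionary and checks that the recursive update applies to it. Section 5 states the upper and lower bounds. All proofs are in Appendix B.

## 2 Literature

The minimax rate for sparse additive models is $sn^{-2q/(2q+1)}+s\log(p/s)/n$; see Raskutti et al. (2012) and, for Hölder classes, Yang and Tokdar (2015). Convex estimators with rates of this type select features through Hilbert norms of the components (Koltchinskii and Yuan, 2010; Raskutti et al., 2012; Tan and Zhang, 2019). Their solution paths are in general not piecewise linear.

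The $\ell_{1,\infty}$ penalty goes back to Turlach et al. (2005). Zhao et al. (2009) compute its piecewise linear path, and Chen and Hero (2012) give the recursive version. The general error bound of Negahban et al. (2012) is quadratic in the group size $d$, and this is the source of the exponent $2/3$ in Li et al. (2015). Liu and Zhang (2008) report bounds of order $sd\log(pd)/n$ under design conditions of their own. Our Theorem 2 shows that, for the $\ell_{1,\infty}$ penalty, an oracle inequality of that order cannot follow from good conditioning alone. Negahban and Wainwright (2011) show, for support recovery in multivariate regression, that the penalty helps only when coefficients within a group are close in magnitude. We are not aware of earlier work that optimizes its rate over dictionaries.

Our construction uses the theorems of Kashin (1977) and of Garnaev and Gluskin (1984). Lyubarskii and Vershynin (2010) develop their consequence that suitable redundant frames represent every vector with uniformly small coefficients. Ben-Tal and Nemirovski (2001) likewise use extra variables to approximate Euclidean balls by polyhedra. Given these ideas, the upper bound at full redundancy is the easiest part of our result. Most of the work concerns smaller $k$, and especially the lower bound over all dictionaries.

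That lower bound treats small and large tuning parameters separately, as in the noise barrier and large signal bias of Bellec (2018). It also adapts the volume argument in a quotient space that Foucart et al. (2010) use for Gelfand widths.

## 3 Notation and Preliminaries

For a vector $v$, we write $v_I$ for its restriction to an index set $I$, and $v_{[i]}$ for the vector obtained by setting all entries after the $i$th to zero. The operator and Frobenius norms of a matrix are $\|\cdot\|$ and $\|\cdot\|_F$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the fixed parameters $q,L,\sigma,c_*,c^*,B,\Lambda$ introduced below, but not on $n,p,s,k$ or the dictionary. We write $a\asymp b$ if $cb\le a\le Cb$. Appendix A lists the main symbols.

### 3.1 The Model and the Estimator

We choose points $x^0,\ldots,x^{n-1}\in[0,1]^p$ and observe
$$y^{i}=F(x^{i-1})+\epsilon^{i},\qquad F(x)=\sum_{j=1}^p f_j(x_j).$$
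We identify a function with its vector of values at these points, and put $Y=(y^1,\ldots,y^n)$. The inner product $\langle u,v\rangle_n=u^Tv/n$ has norm $\|\cdot\|_n$.

Fix $q>1/2$ and let $l=\lceil q\rceil-1$. The class $\mathcal H(q,L)$ consists of the functions $g$ on $[0,1]$ with $\int g=0$, $\|g\|_\infty\le L$ and $|g^{(l)}(t)-g^{(l)}(t')|\le L|t-t'|^{q-l}$. We write $F\in\mathcal F_s$ if all $f_j$ belong to this class and at most $s$ are nonzero.

A *dictionary* assigns to each feature $j$ finitely many functions $u_{ji}$ of $x_j$, with $\|u_{ji}\|_n>0$. The $\ell_{1,\infty}$ group Lasso is any solution of
$$\hat\beta\in\arg\min_\beta\ \frac12\Big\|Y-\sum_{j,i}\beta_{ji}u_{ji}\Big\|_n^2+\lambda\sum_{j=1}^p\|\beta_j\|_\infty. \tag{1}$$
Weights on groups or on single coefficients can be absorbed into the dictionary. We put $\hat f_j=\sum_i\hat\beta_{ji}u_{ji}$ and $\hat F=\sum_j\hat f_j$, and use the loss
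$$\mathcal L=\|\hat F-F\|_n^2+\sum_{j=1}^p\|\hat f_j-f_j\|_n^2 .$$

### 3.2 A Multiscale Spline Basis

Let $d_n=n^{1/(2q+1)}$, and let $J$ be the least integer with $2^J\ge2d_n$. Let $V_i$ be the space of functions that are polynomials of degree less than $\lceil q\rceil$ on each dyadic interval of length $2^{-i}$. Following Alpert (1993), take an orthonormal basis $1,\psi_1,\ldots,\psi_d$ of $V_J\subset L^2[0,1]$ that lists bases of $V_0,\ V_1\ominus V_0,\ldots$ in order. Each basis element of $V_{i+1}\ominus V_i$ is supported on one dyadic interval of length $2^{-i}$.

Then $d_n\le d\le Cd_n$ and $\sum_i\psi_i^2\le Cd$. By Taylor's theorem, the coefficients $\theta_i=\int g\psi_i$ of any $g\in\mathcal H(q,L)$ satisfy
$$|\theta_i|\le Ci^{-q-1/2},\qquad \Big\|g-\sum_{i\le d}\theta_i\psi_i\Big\|_\infty\le Cd^{-q}. \tag{2}$$
For $\theta=(\theta_1,\ldots,\theta_p)$ with blocks in $\mathbb R^d$, let $\Psi\theta=\sum_{j,i}\theta_{ji}\psi_i(x_j)$. The coefficient vector of the true component $f_j$ is denoted by $\theta_j^*$.

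### 3.3 Two Facts from Convex Geometry

In both facts, $c$ is an absolute constant.

**(K)** (Kashin, 1977.) For every $\kappa\ge1$ there is an orthogonal $\kappa\times\kappa$ matrix $Q$ such that $\|v\|_1+\|Q^Tv\|_1\ge c\sqrt\kappa\,\|v\|_2$ for all $v$.

**(GG)** (Garnaev and Gluskin, 1984.) For $1\le\kappa\le D$ there is a subspace $\mathcal K\subset\mathbb R^D$ of codimension $\kappa$ on which $\|v\|_1\ge c\sqrt{\kappa/\log(eD/\kappa)}\,\|v\|_2$.

## 4 A Redundant Dictionary for $\ell_{1,\infty}$ Group Lasso

In this section we construct the dictionary, describe the penalty that it induces, and show that its linear dependences do not obstruct the recursive algorithm.

### 4.1 Construction

Let $m_0=1$, and for integers $k\ge1$ let
$$m_k=\min\Big\{d_n,\ 1+\frac{k}{\log(e+d_n/k)}\Big\}.$$
Define
$$D_k=\Big\lceil m_k\,(d_n/m_k)^{\frac{2q+1}{2q+3}}\Big\rceil,\qquad \rho_k^2=n^{-\frac{2q+1}{2q+3}}\,m_k^{-\frac{2q-1}{2q+3}}.$$
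Direct substitution gives $m_k\le D_k\le d$, $D_k\ge n^{1/(2q+3)}$ and
$$\rho_k^2\asymp\frac{D_k^2}{nm_k}\asymp m_kD_k^{-2q-1},\qquad \rho_k^2\ge\frac{d_n}{n}=d_n^{-2q}. \tag{3}$$

We shrink the basis functions after the first $D_k$, and append at most $k$ linear combinations of the first $D_k$. Specifically, let
$$\alpha_i=\min\{1,(D_k/i)^{q+1/2}\},\qquad \kappa=\min\{\lfloor k/2\rfloor,D_k\}.$$
Identify $\mathbb R^{D_k}$ with the first $D_k$ coordinates of $\mathbb R^d$, and take $\mathcal K\subset\mathbb R^{D_k}$ from (GG). Let the columns of $O_1$ be an orthonormal basis of $\mathbb R^{D_k}\ominus\mathcal K$, and put $O_2=O_1Q$ with $Q$ from (K). Define
$$U=\Big[\ \mathrm{diag}(\alpha_1,\ldots,\alpha_d),\ \ \sqrt{D_k/\kappa}\;O_1,\ \ \sqrt{D_k/\kappa}\;O_2\ \Big],\qquad u_{ji}=\sum_{l=1}^dU_{li}\,\psi_l(x_j). \tag{4}$$
If $\kappa=0$, we append nothing and set $\mathcal K=\mathbb R^{D_k}$. Each group has at most $3d$ columns.

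In terms of $\theta_j=U\beta_j$, problem (1) penalizes each block by the norm
$$\Omega(\theta)=\min\{\|\beta\|_\infty:U\beta=\theta\},$$
whose dual norm is $\|U^Tv\|_1$. The upper bound uses only the following properties of $U$.

**Lemma 1.** *For all $v,\theta\in\mathbb R^d$, and for the coefficient vector $\theta^*$ of any function in $\mathcal H(q,L)$:*

1. $\|U^Tv\|_1\le C\sqrt{D_k}\sum_{l\ge0}2^{-lq}\|v_{[2^lD_k]}\|_2$;
2. $\Omega(\theta)\ge c\|\theta\|_2/\sqrt{D_k}$;
3. $\Omega(\theta^*)-\Omega(\theta)\le C\|\theta-\theta^*\|_2/\sqrt{m_k}+CD_k^{-q-1/2}$.

*The same holds for every matrix sufficiently close to $U$.*

### 4.2 The Recursive Update

For an active group $j$, let $\mathcal A_j$ index the coefficients of largest absolute value and let $\mathcal B_j$ index the others. The *reduced columns* of the group are $\sum_{i\in\mathcal A_j}\mathrm{sgn}(\hat\beta_{ji})u_{ji}$ and the $u_{ji}$ with $i\in\mathcal B_j$. The algorithm of Chen and Hero (2012) inverts the Gram matrix of the reduced columns of the active groups, given in their equation (29). It does not invert the full Gram matrix of a group, which is singular here.

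By an arbitrarily small perturbation, which Lemma 1 allows, we can arrange that every $d$ columns of $U$ are linearly independent.

**Proposition 1.** *Suppose that every $d$ columns of $U$ are linearly independent and that $\lambda>0$. At any solution of (1) such that $\Psi$ has full column rank on the active groups, the Gram matrix of the reduced columns is nonsingular. It has at most $d$ rows per active group.*

The rank condition is the usual one for the plain basis. The bound of Chen and Hero on the work per transition point therefore changes only by a constant factor. We make no claim about the number of transition points. The procedure is summarized below.

> **Algorithm 1: Recursive $\ell_{1,\infty}$ Group Lasso with Redundancy**
>
> **Input:** budget $n$, smoothness $q$, redundancy $k$.
> **Output:** $\hat f_1,\ldots,\hat f_p$.
>
> 1. Form the dictionary (4) once, with $U$ perturbed into general position.
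> 2. At each step, choose a measurement by any sequential policy and observe its value.
> 3. Update $\hat\beta$ by the homotopy of Chen and Hero (2012), using a tuning sequence that ends at the value of $\lambda$ in Theorem 1.

## 5 Theoretical Results

We first bound the error of the dictionary (4). We then show that no dictionary with the same redundancy has a better rate.

### 5.1 Functional Estimation Error Bound

**Assumption 1.** Each design point may depend on the earlier observations. The noise $\epsilon^i$ is $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and is independent of $x^0,\ldots,x^{i-1}$ and of the earlier noise.

**Assumption 2.** The basis satisfies the sparse Riesz condition (Zhang and Huang, 2008) with rank $r$. That is, $c_*\|\theta\|_2^2\le\|\Psi\theta\|_n^2\le c^*\|\theta\|_2^2$ whenever $\theta$ has at most $r$ nonzero blocks.

**Assumption 3.** The approximation error satisfies $\|F-\Psi\theta^*\|_n^2\le Bsd^{-2q}$.

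Assumption 2 concerns the underlying basis, and not the redundant dictionary. By (2), Assumption 3 is automatic for bounded $s$, which is the case treated by Li et al. (2015). The next proposition gives designs on which both hold with growing $s$.

**Proposition 2.** *Let the design points be independent and uniform on $[0,1]^p$. Suppose that $s\le r\le p$ and $rd\,(\log\binom pr+\log n)=o(n)$. Then, for any given $F\in\mathcal F_s$, Assumptions 2 and 3 hold with probability tending to one, with $c_*=1/2$, $c^*=3/2$ and $B=B(q,L)$.*

**Theorem 1.** *There are constants $A,A',C$ with the following property. Let $k\ge0$ and $F\in\mathcal F_s$, and let Assumption 1 hold. Use the dictionary (4), or a sufficiently small perturbation of it, with*
$$\lambda=A\sqrt{D_k\,(D_k+\log(np))/n}.$$
*Outside an event of probability at most $1/n$, whenever Assumptions 2 and 3 hold with $r\ge A'sD_k/m_k$, every solution of (1) satisfies*
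$$\mathcal L+\sum_{j=1}^p\|\hat f_j-f_j\|_{L^2[0,1]}^2\ \le\ Cs\rho_k^2\Big(1+\frac{\log(np)}{D_k}\Big).$$

For $k\ge d_n$ we have $m_k\asymp D_k\asymp d_n$. The required rank is then $O(s)$, and the bound becomes
$$C\big(sn^{-2q/(2q+1)}+s\log p/n\big).$$
This is the minimax order when $\log p\asymp\log(p/s)$. For $k=0$ and $q=2$, the bound is $Csn^{-5/7}$ as long as $\log p\le n^{1/7}$, and the required rank is $O(sn^{1/7})$.

### 5.2 A Lower Bound for Every Dictionary

We now take the design to be deterministic. Let $G_j$ be the Gram matrix, in $\langle\cdot,\cdot\rangle_n$, of the normalized columns $u_{ji}/\|u_{ji}\|_n$ of group $j$. Let $P_j$ be the orthogonal projection onto their span.

**Definition.** Let $\Lambda\ge1$. A dictionary is *$k$-redundant with parameters $(r,\Lambda)$* if:

(i) every $G_j$ has all its eigenvalues at most $\Lambda$, and at most $k$ eigenvalues below $1/\Lambda$;

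(ii) $\|\sum_{j\in S}g_j\|_n^2\le\Lambda\sum_{j\in S}\|g_j\|_n^2$ whenever $|S|\le r$ and each $g_j$ lies in the span of group $j$.

The number of columns, their shapes and their lengths are unrestricted, and may differ between groups. Any dictionary that satisfies the sparse Riesz condition after rescaling its columns is $0$-redundant. Near dependences are counted in (i) because exact ones can be removed by negligible perturbations.

**Proposition 3.** *Under Assumption 2, the dictionary (4), and any sufficiently small perturbation of it, is $k$-redundant with parameters $(r,4c^*/c_*)$.*

The lower bound rests on two lemmas. For a vector $a$ with positive entries and an integer $h_0\ge1$, let $H$ index the $h_0$ largest entries, or all of them if there are fewer. Put
$$K(a)=\|a_H\|_1+\sqrt{h_0}\,\|a_{H^c}\|_2 .$$
We will take $a$ to be the vector of column lengths of a group. The first lemma yields a smooth function that cannot be approximated unless some coefficient is large.

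**Lemma 2.** *For every $\gamma\in(0,1]$ there are $c_0,C>0$, depending only on $\gamma$, with the following property. Suppose that*
$$1\le M\le c_0D,\qquad k+1\le c_0M\log(D/M),\qquad h_0=\lceil D^2/M\rceil .$$
*Let $W\in\mathbb R^{h\times D}$ satisfy $\|W\|\le1$ and $\|W\|_F^2\ge\gamma D$. Let $a\in(0,\infty)^h$, and let $N\subset\mathbb R^h$ be a subspace of codimension at most $k$. Then there are $R\ge M$, $y\in[-1,1]^D$ and $w\in N$ such that*
$$\|y\|_2+\|w\|_2\le C\sqrt R,\qquad \sum_ia_i|w_i|\le CK(a)\frac MD,\qquad \langle Wy,w\rangle\ge\frac{\sqrt{RM}}{16}.$$

The second lemma says that an accurate solution has only small coefficients once $\lambda$ reaches the mean noise level of its group. Put
$$\nu=\sigma/\sqrt n,\qquad \lambda_j=\mathbb E\sum_i|\langle\epsilon,u_{ji}\rangle_n| .$$

**Lemma 3.** *There are $c_1,c_2,C>0$, depending only on $\Lambda$, with the following property. Let group $j$ satisfy (i), put $a_i=\|u_{ji}\|_n$, and suppose that $k\le c_1h_0$. For every $F$ and $\varepsilon>0$, the following holds on an event of probability at least $c_2$. Every solution of (1) with*
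$$\lambda\ge\lambda_j,\qquad\|\hat f_j-f_j\|_n\le\varepsilon,\qquad\|P_j(\hat F-F)\|_n\le\varepsilon$$
*satisfies*
$$\nu K(a)\|\hat\beta_j\|_\infty\le C(\varepsilon+\nu)\|f_j\|_n+C\varepsilon\big(\varepsilon+\nu\sqrt{h_0}\big).$$

Comparing the two lemmas gives the lower bound.

**Theorem 2.** *There are $c>0$ and $n_0$, depending only on $q,L,\sigma,c_*,\Lambda$, such that the following holds for all $n\ge n_0$, $s\ge1$ and $k\ge0$. Let the design be deterministic, and let Assumption 1 and Assumption 2 with rank one hold. Take any $k$-redundant dictionary with parameters $(r,\Lambda)$, where $sn\rho_k^2\le r\le p$. Then, for every rule that selects $\lambda\ge0$ and a solution of (1) from the data,*
$$\sup_{F\in\mathcal F_s}\ \mathbb P_F\big(\mathcal L\ge c\,s\rho_k^2\big)\ge c .$$

**Remark 1.** Suppose that $\log p\le n^{1/(2q+3)}$, and that Assumptions 1–3 hold on a deterministic design with $sn\rho_k^2\le r\le p$. By (3), this rank suffices for Theorem 1 when $n$ is large. Theorems 1 and 2 and Proposition 3 then show that $s\rho_k^2$ is the exact optimal rate over $k$-redundant dictionaries, including the logarithm in $m_k$. In particular, the minimax rate is attainable if and only if $k$ is at least of order $n^{1/(2q+1)}$.

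The same conclusion holds for the random designs of Proposition 2, by conditioning on the design. For $q=2$, that proposition covers every $k$ when $s=o(n^{3/70})$ and $sn^{2/7}\le p\le\exp(n^{1/7})$.

**Remark 2.** Some lower bound on $p$ is needed in Theorem 2, since for $p=s$ unpenalized least squares is rate optimal. Our results concern the group Lasso estimate itself. We do not analyze the Bayesian update that Li et al. (2015) apply to it afterwards.

## 6 Conclusion

We have determined how the best rate of the $\ell_{1,\infty}$ group Lasso in sparse additive models depends on the redundancy of its dictionary. With a well conditioned basis, the optimal exponent is $(2q+1)/(2q+3)$, which is strictly worse than minimax. Redundant columns close the gap at an explicit rate, and a constant factor increase in the number of columns closes it completely. The exact recursive update is therefore compatible with minimax accuracy. The constants inherited from (K) and (GG) may matter at small budgets, and we have not studied them numerically.

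## Appendix A. Table of Notation

| Variable | Description |
|---|---|
| $n,\ p,\ s,\ q$ | Budget, number of features, sparsity, smoothness |
| $\nu$ | Noise level $\sigma/\sqrt n$ |
| $d_n,\ d$ | $n^{1/(2q+1)}$, and the number of basis functions per feature |
| $k,\ m_k$ | Redundancy and its effective size |
| $D_k$ | Number of basis functions that are not shrunk |
| $\rho_k^2$ | Optimal squared error per relevant feature |
| $U,\ \Omega$ | Dictionary matrix and the norm it induces |
| $G_j,\ P_j$ | Normalized Gram matrix of group $j$, and projection onto its span |
| $\lambda_j$ | Mean noise level of group $j$ |

## Appendix B. Proofs

### B.1 Proof of Lemma 1

Write $D=D_k$ and $m=m_k$. By the Cauchy–Schwarz inequality, the first $D$ columns and the appended columns together contribute at most $3\sqrt D\|v_{[D]}\|_2$ to $\|U^Tv\|_1$. For $l\ge1$, the diagonal columns with $2^{l-1}D<i\le2^lD$ contribute at most $2^{-(l-1)q}\sqrt D\|v_{[2^lD]}\|_2$. This proves part 1. Part 2 follows from
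$$\|\theta\|_2^2\le\Omega(\theta)\|U^T\theta\|_1\le C\sqrt D\,\Omega(\theta)\|\theta\|_2 .$$

For part 3, we first check that $\|v\|_1\ge c\sqrt m\|v\|_2$ on $\mathcal K$. This is trivial if $k\le1$, since then $m\le2$, and also if $\kappa=D$. Otherwise $\kappa\ge k/3$ and $D\le2d_n$, so $m\le C(1+\kappa/\log(eD/\kappa))$. The claim then follows from (GG) and $\|v\|_1\ge\|v\|_2$.

For any $v\in\mathbb R^d$, write $v_{[D]}=v'+v''$ with $v'\in\mathcal K$ and $v''\perp\mathcal K$. By (K),
$$\|U^Tv\|_1\ge\|v_{[D]}\|_1+c\sqrt D\|v''\|_2 .$$
We also have $c\sqrt m\|v'\|_2\le\|v'\|_1\le\|v_{[D]}\|_1+\sqrt D\|v''\|_2$ and $m\le D$. Hence $\|U^Tv\|_1\ge c\sqrt m\|v_{[D]}\|_2$. By duality, $\Omega(\theta_{[D]})\le C\|\theta\|_2/\sqrt m$ for all $\theta$.

The block structure of $U$ gives
$$\Omega(\theta)=\max\Big\{\Omega(\theta_{[D]}),\ \max_{i>D}|\theta_i|/\alpha_i\Big\}.$$
By (2), the second entry is at most $CD^{-q-1/2}$ when $\theta=\theta^*$. Therefore
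$$\Omega(\theta^*)-\Omega(\theta)\le\Omega(\theta^*_{[D]})-\Omega(\theta_{[D]})+CD^{-q-1/2},$$
and the triangle inequality gives part 3.

Finally, the right side of part 1 is a norm in $v$. Near a matrix of full row rank, $\Omega$ depends continuously on the matrix, uniformly on the unit sphere. Since $\|\theta^*\|_2\le L$, all three inequalities survive a sufficiently small perturbation, with the constants changed by a factor of two. ∎

### B.2 Proofs of Propositions 1–3

*Proposition 1.* Let $w_j\in\mathbb R^d$ have entries $\langle\psi_l(x_j),Y-\hat F\rangle_n$. Optimality gives $U^Tw_j\in\lambda\,\partial\|\hat\beta_j\|_\infty$. For an active group, the signed sum of the columns of $U$ in $\mathcal A_j$ therefore has inner product $\lambda>0$ with $w_j$. The columns in $\mathcal B_j$ are orthogonal to $w_j$. Since they lie in a hyperplane, there are at most $d-1$ of them, and they are independent. The signed sum lies outside this hyperplane. So the reduced columns of each group are independent in $\mathbb R^d$, and the rank condition on $\Psi$ completes the proof. ∎

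*Proposition 2.* For a fixed set of $r$ features, the random vector $(\psi_i(x_j))_{j,i}$ has identity second moment matrix and squared norm at most $Crd$. By the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1), its sample second moment matrix has an eigenvalue outside $[1/2,3/2]$ with probability at most $2rd\exp(-cn/(rd))$. A union bound gives Assumption 2.

The function $b=F-\Psi\theta^*$ is a sum of at most $s$ independent centered terms, each bounded by $Cd^{-q}$. Thus $\mathbb E\|b\|_n^2\le Csd^{-2q}$ and $\mathrm{Var}\,\|b\|_n^2\le Cs^3d^{-4q}/n$. By Chebyshev's inequality, Assumption 3 fails with probability at most $Cs/n=o(1)$. ∎

*Proposition 3.* Let $\tilde U$ be $U$ with its columns scaled to unit Euclidean length. Then $\tilde U\tilde U^T=I+2O_1O_1^T$ has eigenvalues in $[1,3]$. By Assumption 2, the corresponding functions have squared empirical norms in $[c_*,c^*]$, and their Gram matrix has $d$ eigenvalues in $[c_*,3c^*]$. Hence $G_j$ has $d$ eigenvalues in $[c_*/c^*,3c^*/c_*]$, and its other $2\kappa\le k$ eigenvalues are zero. Condition (ii) holds with constant $c^*/c_*$. The choice $\Lambda=4c^*/c_*$ leaves room for a perturbation. ∎

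### B.3 Proof of Theorem 1

Write $D=D_k$ and $m=m_k$. Let $v_j\in\mathbb R^d$ have entries $\langle\epsilon,\psi_l(x_j)\rangle_n$.

*The noise.* For a fixed function $g$ and $t>0$, successive conditioning under Assumption 1 gives
$$\mathbb E\exp\big(t\langle\epsilon,g\rangle_n-t^2\nu^2\|g\|_n^2/2\big)=1 .$$
Consequently, for $u>0$,
$$\mathbb P\big(\langle\epsilon,g\rangle_n>u,\ \|g\|_n^2\le c^*\big)\le\exp\big(-u^2/(2c^*\nu^2)\big).$$
For each $j\le p$ and $i\le d$, apply this to $g=\sum_{l\le i}z_l\psi_l(x_j)$, where $z$ runs over a $1/2$-net of the unit sphere of $\mathbb R^i$ with at most $5^i$ points. Take $u^2=2c^*\nu^2(i\log10+\log(np))$. The probabilities sum to at most $1/n$. Outside their union, Assumption 2 implies
$$\|(v_j)_{[i]}\|_2\le C\nu\sqrt{i+\log(np)}\qquad\text{for all }i,j.$$

Since $q>1/2$, Lemma 1(1) now gives $\|U^Tv_j\|_1\le C\nu\sqrt{D(D+\log(np))}$. Fix $A$ so that this is at most $\lambda/2$. Put $\bar\rho=\lambda/\sqrt m$. By (3),
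$$\bar\rho^2\asymp\rho_k^2\Big(1+\frac{\log(np)}D\Big),\qquad\|v_j\|_2\le C\bar\rho,\qquad\lambda D^{-q-1/2}\le C\bar\rho^2 .$$

*The basic inequality.* Let $S$ be the true support, $\hat\theta_j=U\hat\beta_j$, $\Delta=\hat\theta-\theta^*$ and $\delta=\sqrt s\,\bar\rho$. Assumption 3 and (3) give $\|F-\Psi\theta^*\|_n\le C\delta$. Comparing the objective at $\hat\theta$ and at $\theta^*$, we get
$$\tfrac12\|\hat F-F\|_n^2\le C\delta^2+\sum_j\big[\langle v_j,\Delta_j\rangle+\lambda\Omega(\theta_j^*)-\lambda\Omega(\hat\theta_j)\big].$$
For $j\notin S$, the bracket is at most $-\lambda\Omega(\Delta_j)/2$. For $j\in S$, Lemma 1(3) bounds it by $C\bar\rho\|\Delta_j\|_2+C\bar\rho^2$. Therefore
$$\|\hat F-F\|_n^2+\lambda\sum_{j\notin S}\Omega(\Delta_j)\le C\delta(\|\Delta\|_2+\delta). \tag{5}$$
Using Lemma 1(2) off $S$ and the Cauchy–Schwarz inequality on $S$, we obtain
$$\sum_j\|\Delta_j\|_2\le C\sqrt{sD/m}\,(\|\Delta\|_2+\delta). \tag{6}$$

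*The sparse Riesz condition.* We use the standard blocking argument, as in Bickel et al. (2009). Sort the groups by decreasing $\|\Delta_j\|_2$, and divide them into consecutive sets $T_0,T_1,\ldots$ of size $r$, the last possibly smaller. Then $\sum_{i\ge1}\|\Delta_{T_i}\|_2\le r^{-1/2}\sum_j\|\Delta_j\|_2$. Applying Assumption 2 to each set gives
$$\|\Delta\|_2\le C\|\Psi\Delta\|_n+Cr^{-1/2}\sum_j\|\Delta_j\|_2 .$$
For $A'$ large, (6) bounds the last term by $(\|\Delta\|_2+\delta)/2$. Hence $\|\Delta\|_2\le C(\|\hat F-F\|_n+\delta)$. Substituting in (5) gives $\|\hat F-F\|_n\le C\delta$, and then $\|\Delta\|_2\le C\delta$.

In both the empirical norm and the $L^2$ norm, the squared component errors sum to at most $C\|\Delta\|_2^2+Csd^{-2q}\le C\delta^2$. ∎

### B.4 Proof of Lemma 2

Write $K=K(a)$. Constants in this proof depend only on $\gamma$.

*Step 1: reduction to one scale.* We construct a matrix $O$ with $\|O\|\le1$ and a number $\ell\in(0,1]$ with the properties below. Here $V=O^TW$, $R=M/\ell$ and $\eta=M/\|V\|_F^2$.

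(a) Every row of $V$ has squared norm at most $\ell$, and $V$ has at most $CR/\eta$ rows.

(b) $\eta\le\ell$ and $\eta\le C\sqrt{M/D}$.

(c) $\sum_ia_i|(Ov)_i|\le CK(M/D)\max\{\|v\|_1/R,\ \|v\|_2/\sqrt R\}$ for all $v$.

Call the squared norm $\ell_i$ of row $i$ of $W$ its *mass*. Then $\ell_i\le1$ and $\gamma D\le\sum_i\ell_i\le D$. Call a row *heavy* if $\ell_i>\ell_*:=16M/(\gamma D)$, and *light* otherwise.

There are at most $D/\ell_*\le h_0$ heavy rows. So the $a_i$ sum to at most $2K$ over the rows that are heavy or belong to $H$. Among these rows, discard those with $a_i>4K\ell_i/(\gamma D)$. The discarded mass is at most $\gamma D/2$, so one of the following cases occurs.

*Case 1: the remaining heavy rows have mass at least $\gamma D/4$.* Divide them into classes $\{i:\ell/2<\ell_i\le\ell\}$, where $\ell\in\{1,1/2,1/4,\ldots\}$ and $\ell>\ell_*$. Summing over these values,
$$\sum_\ell\Big(\frac M\ell+\frac{\gamma D\ell}{16}\Big)\le\frac{2M}{\ell_*}+\frac{\gamma D}8=\frac{\gamma D}4 .$$
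Thus some class $I$ has mass $\mu\ge M/\ell+\gamma D\ell/16$. In particular, $\mu\ge M/\ell$ and $\mu\ge\sqrt{\gamma MD}/2$.

Let $O$ be the coordinate inclusion of $\mathbb R^I$. Then $\eta=M/\mu$, which gives (b). The bound $|I|\le2\mu/\ell=2R/\eta$ gives (a). The bound $a_i\le4K\ell/(\gamma D)$ on $I$ gives (c).

*Case 2: the set $I$ of remaining light rows has mass at least $\gamma D/4$.* Splitting $I$ along $H$, we have
$$\|a_I\|_2^2\le K\cdot\frac{4K\ell_*}{\gamma D}+\frac{K^2}{h_0}\le\frac{CK^2M}{D^2}.$$
Let $W'$ be $W$ with the rows outside $I$ set to zero. Take its polar decomposition $W'=OV$, where $V=(W'^TW')^{1/2}$ and the partial isometry $O$ has the same range as $W'$. Then $O^TW=V$.

Put $\ell=1$. The matrix $V$ has $D$ rows, and $M/D\le\eta\le4M/(\gamma D)$. So (a) and (b) hold when $c_0$ is small. The Cauchy–Schwarz inequality gives (c).

*Step 2: a random test vector.* Let $\omega$ have independent symmetric entries in $\{0,\pm1\}$, indexed by the rows of $V$, each nonzero with probability $\eta$. Put $x=V^T\omega$. Let $y$ be obtained from $x/(2\sqrt\ell)$ by truncating each entry to $[-1,1]$.

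The variances $\sigma_i^2=\mathbb Ex_i^2$ sum to $M$. They satisfy $\sigma_i^2\le\eta\le\ell$, because $\|V\|\le1$. Expanding fourth moments gives
$$\mathbb Ex_i^4\le3\sigma_i^4+\ell\sigma_i^2\le4\ell\sigma_i^2,\qquad\mathbb E\|x\|_2^4\le3M^2+\ell M\le4M^2 .$$
The inequality $\min\{t^2,|t|\}\ge t^2-t^4/4$, applied with $t=x_i/(2\sqrt\ell)$, yields
$$\mathbb E\langle x,y\rangle\ge\frac{3M}{8\sqrt\ell}=\frac38\sqrt{RM}.$$
Also $0\le\langle x,y\rangle\le\|x\|_2^2/(2\sqrt\ell)$, so $\mathbb E\langle x,y\rangle^2\le RM$. By the Paley–Zygmund inequality, $\langle x,y\rangle\ge\frac3{16}\sqrt{RM}$ with probability at least $9/256$.

Define the norm
$$\|v\|_\circ=\max\big\{\|v\|_1/R,\ \|v\|_2/\sqrt R,\ \|V^Tv\|_2/\sqrt M\big\}.$$
By (a), $\mathbb E\|\omega\|_\circ\le C$. Call $\omega$ *good* if $\langle x,y\rangle\ge\frac3{16}\sqrt{RM}$ and $\|\omega\|_\circ\le C_1$. For a large constant $C_1$, the vector $\omega$ is good with probability at least $1/64$. A good $\omega$ has $\|y\|_2\le C_1\sqrt R/2$.

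*Step 3: meeting the linear constraints.* The subspace $N'=\{v:Ov\in N\}$ has codimension at most $k$. Equip the quotient by $N'$ with the norm induced by $\|\cdot\|_\circ$. By the volume bound, its ball of radius $C_1$ can be partitioned into at most $(1+32C_1^2)^k$ cells of diameter at most $1/(8C_1)$.

Let $\omega'$ be an independent copy of $\omega$. By the Cauchy–Schwarz inequality, the two vectors are both good and fall in the same cell with probability at least
$$64^{-2}(1+32C_1^2)^{-k}. \tag{7}$$

Put $\Gamma=\log(1/\eta)$. For $i\ge1$ we have $\eta(2\Gamma)^i\le2^i\,i!\le(2i)!/i!$. Comparing power series gives $\mathbb Ee^{t\omega_1}\le e^{t^2/(2\Gamma)}$, an estimate of the type in Kearns and Saul (1998). Conditionally on a good $\omega$, the vector $y$ is fixed and $\|Vy\|_2^2\le C_1^2R/4$. Therefore
$$\mathbb P\Big(\omega\text{ is good},\ \langle Vy,\omega'\rangle\ge\tfrac1{16}\sqrt{RM}\Big)\le\exp\Big(-\frac{M\Gamma}{128C_1^2}\Big). \tag{8}$$
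For $c_0$ small, (b) gives $\Gamma\ge\frac14\log(D/M)$, and the hypothesis on $k$ makes (8) smaller than (7).

We can thus fix good vectors $\omega,\omega'$ in the same cell with $\langle Vy,\omega'\rangle<\sqrt{RM}/16$. There is a vector $\zeta$ with $\|\zeta\|_\circ\le1/(8C_1)$ such that $v=\omega-\omega'-\zeta\in N'$. It satisfies
$$|\langle Vy,\zeta\rangle|\le\|y\|_2\|V^T\zeta\|_2\le\sqrt{RM}/16 .$$
Hence $\langle Vy,v\rangle\ge\sqrt{RM}/16$ and $\|v\|_\circ\le C$. By (c), the vector $w=Ov$ has all the required properties. ∎

### B.5 Proof of Lemma 3

We begin with some notation that is also used in B.6. The vector $\xi=\epsilon/\nu$ is standard Gaussian for the inner product $\langle\cdot,\cdot\rangle_n$. Put $e_i=u_{ji}/a_i$ and $\xi_i=\langle\xi,e_i\rangle_n$.

Let $Xz=\sum_iz_ie_i$, so that $G_j=X^*X$. Let $\Pi$ be the spectral projection of $G_j$ onto its eigenvalues that are at least $1/\Lambda$. Put $T=\Pi G_j^+X^*$, where $G_j^+$ is the pseudoinverse. By (i), the following hold.

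- $TX=\Pi$, and $I-\Pi$ has rank at most $k$.
- The nonzero singular values of $T$ lie in $[\Lambda^{-1/2},\Lambda^{1/2}]$.
- The range of $T^*$ has codimension at most $k$ in the range of $P_j$.

Define the centered variable
$$Z_j=\Big(\sum_ia_i|\xi_i|-\lambda_j/\nu\Big)\Big/\|a\|_2 .$$
As a function of $\xi$, it satisfies
$$|Z_j(\xi)-Z_j(\xi')|\le\sqrt\Lambda\,\|P_j(\xi-\xi')\|_n . \tag{9}$$
Gaussian concentration gives $\mathbb EZ_j^4\le C$. The variables $|\xi_i|$ have nonnegative covariances, because the Hermite expansion of $|t|$ has only even terms. Hence $\mathbb EZ_j^2\ge1-2/\pi$. Hölder's inequality now gives $\mathbb E|Z_j|\ge c$. Since $Z_j$ is centered, it follows that
$$\mathbb E(Z_j)_+\ge c,\qquad\mathbb P(Z_j\le0)\ge2c_2 \tag{10}$$
for some $c_2>0$.

We work on the event $\{Z_j\le0\}$, and remove from it at most four events of probability at most $c_2/4$ each. Put $t=\|\hat\beta_j\|_\infty$ and $z_i=a_i\hat\beta_{ji}$, so that $\hat f_j=Xz$ and $|z_i|\le ta_i$. Optimality gives
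$$\lambda t=\langle Y-\hat F,\hat f_j\rangle_n\le\varepsilon(\|f_j\|_n+\varepsilon)+\nu\sum_iz_i\xi_i .$$
Since $\lambda\ge\lambda_j\ge\nu\sum_ia_i|\xi_i|$, we obtain
$$\nu\sum_i\big(ta_i|\xi_i|-z_i\xi_i\big)\le\varepsilon(\|f_j\|_n+\varepsilon).$$
Every summand is nonnegative. The inequality therefore persists when the summands are multiplied by deterministic weights $b_i\in[0,1]$.

If a weighted average of the $|\xi_i|$ is at most $u$, then at least half of the weight lies on indices with $|\xi_i|\le2u$. By Markov's inequality, this has probability at most $4u$. After removing one event, we thus have
$$c\,\nu t\sum_ib_ia_i\le\varepsilon(\|f_j\|_n+\varepsilon)+\nu\sum_ib_iz_i\xi_i . \tag{11}$$

Let $K_1=\|a_H\|_1$ and $K_2=\sqrt{h_0}\|a_{H^c}\|_2$. We choose $b$ according to their ratio, using a constant $C_2\ge1$ fixed below.

*Case 1: $K_1\ge C_2K_2$.* Let $b$ be the indicator of $H$, and let $P_H$ be the projection onto the span of $\{e_i:i\in H\}$. After removing two events, $\langle P_H\xi,f_j\rangle_n\le C\|f_j\|_n$ and $\|P_H\xi\|_n\le C\sqrt{h_0}$. Then
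$$\sum_{i\in H}z_i\xi_i=\Big\langle P_H\xi,\ \hat f_j-\sum_{i\notin H}z_ie_i\Big\rangle_n\le C\|f_j\|_n+C\varepsilon\sqrt{h_0}+CtK_2 .$$
These constants do not depend on $C_2$. Fix $C_2$ so large that the contribution of the last term to (11) is at most half of the left side, which is $c\nu tK_1$. Since $K(a)\le2K_1$, the lemma follows in this case.

*Case 2: $K_1<C_2K_2$.* Let $b_i=0$ on $H$ and $b_i=h_0a_i/(C_2K_2)$ off $H$. Off $H$ we have $a_i\le K_1/h_0$, so $b_i\le1$. Also $\sum_ib_ia_i=K_2/C_2$ and $\|b\|_2^2\le h_0$.

The Gaussian vector $g=(b_i\xi_i)_{i\notin H}$ has covariance at most $\Lambda I$. Let $\Pi'$ be the orthogonal projection of $\mathbb R^{H^c}$ onto $\{v_{H^c}:\Pi v=0\}$. It has rank at most $k$. Since $T\hat f_j=\Pi z$, we have
$$(I-\Pi')z_{H^c}=(I-\Pi')(T\hat f_j)_{H^c}.$$
After removing three events,
$$\|\Pi'g\|_2\le C\sqrt k,\qquad\|g\|_2\le C\sqrt{h_0},\qquad\langle(I-\Pi')(Tf_j)_{H^c},g\rangle\le C\|f_j\|_n .$$
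Therefore
$$\sum_ib_iz_i\xi_i=\langle z_{H^c},\Pi'g\rangle+\langle(I-\Pi')(T\hat f_j)_{H^c},g\rangle\le CtK_2\sqrt{k/h_0}+C\|f_j\|_n+C\varepsilon\sqrt{h_0}.$$
For $c_1$ small, the first term is absorbed by the left side of (11). Since $K(a)\le(1+C_2)K_2$, the lemma follows. ∎

### B.6 Proof of Theorem 2

Write $m=m_k$ and $\rho=\rho_k$.

*Step 1: a cube of smooth functions.* Fix a smooth function $\varphi$ with compact support in $(0,1)$, with $\int\varphi=0$ and $\varphi=1$ on $[1/4,1/2]$. Let $D\le d_n/4$ be a power of two.

The Haar function of any dyadic interval of length $1/(4D)$ lies in the span of $\psi_1,\ldots,\psi_d$. By Assumption 2, each such interval therefore contains at least a fraction $c_*/(4D)$ of the design values of each feature. So the functions $\varphi(Dx_j-i+1)$, $1\le i\le D$, have empirical norms at least $c/\sqrt D$.

Normalize them to obtain functions $\phi_{ji}$. For fixed $j$ these have disjoint supports, so they are orthonormal in $\langle\cdot,\cdot\rangle_n$. Write $\Phi_jy=\sum_iy_i\phi_{ji}$. With $\tau=cD^{-q-1/2}$ and $c$ small,
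$$\tau\Phi_jy\in\mathcal H(q,L)\qquad\text{for all }y\in[-1,1]^D .$$

*Step 2: large redundancy.* Let $c_3$ be a small constant, fixed in Step 3. If $m>c_3d_n$, then $\rho^2\asymp d_n^{-2q}$, and the classical hypercube argument applies to every estimator.

Indeed, take $D\asymp d_n$, so that $\tau\le C\nu$. Give $s$ features the components $\tau\Phi_jy_j$, with independent uniform signs $y_{ji}$. Changing one sign moves the mean of $Y$ by $2\tau$ in $\|\cdot\|_n$. So the sign of $\langle\hat f_j,\phi_{ji}\rangle_n$ differs from $y_{ji}$ with probability at least $c$. With probability at least $c/2$, at least a fraction $c/2$ of the signs are then wrong. In that event $\mathcal L\ge csD\tau^2/2\asymp s\rho^2$. This proves the theorem when $m>c_3d_n$.

*Step 3: parameters.* From now on, $m\le c_3d_n$. Let $c_0\le1$ be the constant of Lemma 2 for $\gamma=1/(4\Lambda^2)$, and put $M=12m/c_0$. Let $D$ be the largest power of two not exceeding $M(d_n/M)^{(2q+1)/(2q+3)}$, and put $h_0=\lceil D^2/M\rceil$.

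By taking $c_3$ small, we can make $M/D$ and $D/d_n$ as small as we wish, and ensure that $\log(D/M)\ge\frac14\log(d_n/m)$. For $k\ge1$ we have $m\le2k$, so
$$k\le m\log(e+d_n/k)\le m\log(e+2d_n/m)\le2m\log(d_n/m).$$
Thus, for all $k\ge0$,
$$k+1\le3m\log(d_n/m)\le c_0M\log(D/M).$$
This also makes $k/D$ small, so we may assume $k\le D/4$ and $k\le c_1h_0$. The numerical hypotheses of Step 1 and of Lemmas 2 and 3 now hold. Since $M\asymp m$ and $D\asymp D_k$, (3) gives
$$\tau\sqrt M\asymp\nu D/\sqrt M\asymp\nu\sqrt{h_0}\asymp\rho,\qquad\nu/\rho\le\sigma d_n^{-1/2}. \tag{12}$$

*Step 4: small tuning parameters.* Among the first $r$ features, let $S$ consist of $s$ features with the smallest values of $\lambda_j$, and let $S'$ consist of the others. Put $\lambda_0=\max_{j\in S}\lambda_j$. Since $r\ge sn\rho^2\ge sd_n$, we have $|S'|\ge r/2$ for large $n$. By duality, condition (ii) gives
$$\sum_{j\le r}\|P_jv\|_n^2\le\Lambda\|v\|_n^2\qquad\text{for all }v. \tag{13}$$

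Suppose that $\lambda<\lambda_0$. For $j\in S'$, optimality gives $\sum_i|\langle u_{ji},Y-\hat F\rangle_n|\le\lambda\le\lambda_j$. The triangle and Cauchy–Schwarz inequalities then give
$$\nu(Z_j)_+\le\sqrt\Lambda\,\|P_j(\hat F-F)\|_n .$$
Put $Z=\big(\sum_{j\in S'}(Z_j)_+^2\big)^{1/2}$. By (13), $\|\hat F-F\|_n\ge\nu Z/\Lambda$.

By (9) and (13), $Z$ is a $\Lambda$-Lipschitz function of $\xi$. By (10) and Jensen's inequality, $\mathbb EZ\ge c\sqrt r$. Hence there is an event $\mathcal E_0$ of probability at least $1-e^{-cr}$ on which every solution with $\lambda<\lambda_0$ has
$$\mathcal L\ge c\nu^2r\ge cs\rho^2 .$$

*Step 5: large tuning parameters.* Let $\varepsilon=c_4\rho$, where $c_4\le1$ is a small constant. Set $f_j=0$ for $j\notin S$. For each $j\in S$ we choose $f_j$, using only the design and the dictionary of group $j$. The choice will ensure that, on an event $\mathcal E_j$ of probability at least $c_2$, every solution with $\lambda\ge\lambda_0$ satisfies
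$$\|\hat f_j-f_j\|_n^2+\|P_j(\hat F-F)\|_n^2\ge\varepsilon^2 . \tag{14}$$

First suppose that $\sum_i\|P_j\phi_{ji}\|_n^2\le D/2$. Averaging over signs gives $y\in\{\pm1\}^D$ with $\|(I-P_j)\Phi_jy\|_n^2\ge D/2$. Take $f_j=\tau\Phi_jy$. Its distance from the span of group $j$ is at least $\tau\sqrt{D/2}\ge c\rho$, so (14) holds surely.

Otherwise, take $T$ and $\Pi$ from B.5 and put $W=\Lambda^{-1/2}T\Phi_j$. The listed properties of $T$ give
$$\|W\|\le1,\qquad\|W\|_F^2\ge\Lambda^{-2}(D/2-k)\ge\gamma D .$$
Apply Lemma 2 with $N$ equal to the range of $\Pi$ and $a$ equal to the column lengths of group $j$. It yields $R$, $y$ and $w$. Take $f_j=\tau\Phi_jy$, and once all components are chosen, let $\mathcal E_j$ be the event of Lemma 3.

Suppose that (14) fails on $\mathcal E_j$ for a solution with $\lambda\ge\lambda_0\ge\lambda_j$. Write $t=\|\hat\beta_j\|_\infty$ and $z_i=a_i\hat\beta_{ji}$. We have $\|f_j\|_n\le C\tau\sqrt R$. By (12) and $R\ge M$, we also have $\varepsilon+\nu\sqrt{h_0}\le C\tau\sqrt R$. Lemma 3 therefore gives
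$$tK(a)\le C(\varepsilon+\nu)\tau\sqrt R/\nu .$$
On the other hand, $T\hat f_j=\Pi z$ and $\Pi w=w$, so
$$\frac{\tau\sqrt{RM}}{16}\le\langle Tf_j,w\rangle=\langle T(f_j-\hat f_j),w\rangle+\langle z,w\rangle\le C\varepsilon\sqrt R+CtK(a)\frac MD .$$
Combine the last two displays, divide by $\tau\sqrt{RM}$, and use (12). This gives
$$\frac1{16}\le\frac{C\varepsilon}{\tau\sqrt M}+\frac{C(\varepsilon+\nu)\sqrt M}{\nu D}\le C\big(c_4+d_n^{-1/2}\big),$$
where $C$ does not depend on $c_4$. This is false for $c_4$ small and $n$ large, which proves (14).

*Step 6: conclusion.* The expected number of events $\mathcal E_j$, $j\in S$, that occur is at least $c_2s$. So with probability at least $c_2/2$, at least $c_2s/2$ of them occur. For large $n$, this happens together with $\mathcal E_0$ with probability at least $c_2/4$.

On that event, a solution with $\lambda<\lambda_0$ has $\mathcal L\ge cs\rho^2$ by Step 4. For a solution with $\lambda\ge\lambda_0$, summing (14) and using (13) gives $\Lambda\mathcal L\ge c_2s\varepsilon^2/2$. In either case, $\mathcal L\ge cs\rho^2$. ∎

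## References

B. Alpert (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.* 24.

P. Bellec (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

A. Ben-Tal and A. Nemirovski (2001). On polyhedral approximations of the second-order cone. *Math. Oper. Res.* 26.

P. Bickel, Y. Ritov and A. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37.

Y. Chen and A. Hero (2012). Recursive $\ell_{1,\infty}$ group Lasso. *IEEE Trans. Signal Process.* 60. Equation numbers refer to arXiv:1101.5734.

S. Foucart, A. Pajor, H. Rauhut and T. Ullrich (2010). The Gelfand widths of $\ell_p$-balls for $0<p\le1$. *J. Complexity* 26.

A. Garnaev and E. Gluskin (1984). The widths of a Euclidean ball. *Dokl. Akad. Nauk SSSR* 277.

B. Kashin (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* 41.

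M. Kearns and L. Saul (1998). Large deviation methods for approximate probabilistic inference. *Proc. UAI*.

V. Koltchinskii and M. Yuan (2010). Sparsity in multiple kernel learning. *Ann. Statist.* 38.

Y. Li, H. Liu and W. B. Powell (2015). The knowledge gradient policy using a sparse additive belief model. arXiv:1503.05567.

H. Liu and J. Zhang (2008). On the $\ell_1$-$\ell_q$ regularized regression. arXiv:0802.1517.

Y. Lyubarskii and R. Vershynin (2010). Uncertainty principles and vector quantization. *IEEE Trans. Inform. Theory* 56.

S. Negahban, P. Ravikumar, M. Wainwright and B. Yu (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statist. Sci.* 27.

S. Negahban and M. Wainwright (2011). Simultaneous support recovery in high dimensions: benefits and perils of block $\ell_1/\ell_\infty$-regularization. *IEEE Trans. Inform. Theory* 57.

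G. Raskutti, M. Wainwright and B. Yu (2012). Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *J. Mach. Learn. Res.* 13.

Z. Tan and C.-H. Zhang (2019). Doubly penalized estimation in additive regression with high-dimensional data. *Ann. Statist.* 47.

J. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

B. Turlach, W. Venables and S. Wright (2005). Simultaneous variable selection. *Technometrics* 47.

Y. Yang and S. Tokdar (2015). Minimax-optimal nonparametric regression in high dimensions. *Ann. Statist.* 43.

C.-H. Zhang and J. Huang (2008). The sparsity and bias of the Lasso selection in high-dimensional linear regression. *Ann. Statist.* 36.

P. Zhao, G. Rocha and B. Yu (2009). The composite absolute penalties family for grouped and hierarchical variable selection. *Ann. Statist.* 37.
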